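# How Many Rows Are Core-Elements Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The core-elements estimator of Li, Yu, Li and Meng fits a linear model with $p$ predictors by selecting $rp$ elements of the predictor matrix, whereas a classical subsample consists of $r$ whole rows. We ask by what factor the best selection of elements improves on the best selection of rows when the data pool is large. This factor is at most $p$. For every covariate distribution whose support is a symmetric convex body, we show that it is at least $p/e$ for the generalized variance, $p^{2/3}/4$ for the mean squared error, and $p^{1/3}/4$ for the largest variance in any direction. All three exponents are sharp. The converse follows from a spectral bound on a Gaussian polytope. There, any $s$ elements, however they are placed and weighted, leave more than $p^{2/3}$ covariance eigenvalues of order at least $p^{2/3}/(s\log^2p)$.

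*Keywords:* Core-elements, Optimal design, Random polytope, Subset selection.

## 1 Introduction

Subsampling makes a large least squares problem affordable by retaining a few informative observations. Li et al. (2022) proposed to select individual elements instead. Given a predictor matrix $X\in\mathbb R^{n\times p}$ and a binary mask $S$ with $s$ ones, they set $X^*=S\odot X$ and use the unbiased estimator
$$\widetilde\beta=(X^{*\top}X)^{-1}X^{*\top}y .$$
Forming $X^{*\top}X$ takes $sp$ multiplications, so $s=rp$ elements have the same order of cost as $r$ rows.

Li et al. pose the problem of minimizing the variance over masks. They derive a selection rule from an upper bound on that variance, and it performs well in their experiments, even on dense data. Their theory does not say what the freedom to select elements is worth. Since $r$ rows are a particular choice of $rp$ elements, the best mask is never worse than the best rows. Since $rp$ elements occupy at most $rp$ rows, it is at most about $p$ times better. How much of this factor $p$ is always available?

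We answer this question for fixed $p$ and a large pool of observations. There are three main results.

1. On every symmetric convex support, unweighted masks gain at least $p/e$, $p^{2/3}/4$ and $p^{1/3}/4$ over the optimal rows under the D-, A- and E-criteria, respectively.
2. On a Gaussian polytope, we bound from below more than $p^{2/3}$ covariance eigenvalues of every element-wise estimator. The bound holds for all sample sizes, budgets and weights, and it allows the columns to share rows.
3. The worst-case gains therefore have exponents exactly $1$, $2/3$ and $1/3$; see Table 1.

**Table 1.** Gain of the best $rp$ elements over the best $r$ rows.

| Criterion | On every symmetric convex body | On a Gaussian polytope |
|---|---|---|
| D (generalized variance) | $\ge p/e$ | $\le p$ |
| A (mean squared error) | $\ge p^{2/3}/4$ | $\le Cp^{2/3}\log^2p$ |
| E (largest variance) | $\ge p^{1/3}/4$ | $\le Cp^{1/3}\log^2p$ |

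Section 2 reviews related work. Section 3 defines the gain and constructs the masks, and Section 4 gives the converse. The proofs follow the discussion, in the supplementary material.

## 2 Background

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{nnz}(\cdot)$ for the number of non-zero elements. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the Loewner order. The orthogonal projection onto the column space of $Z$ is $P_Z$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $p\ge2$.

### 2.1 Row Selection and Optimal Design

Consider the model $y=X\beta+\varepsilon$, with independent centered errors of variance $\sigma^2=1$. A *design* on a set $\mathcal X\subset\mathbb R^p$ is a finitely supported probability measure $\xi$, with information matrix $M(\xi)=\int xx^\top d\xi$. Least squares on $r$ rows with empirical distribution $\xi$ has covariance $M(\xi)^{-1}/r$. The three classical criteria for a covariance matrix $V$ are
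$$\Phi_{\rm D}(V)=(\det V)^{1/p},\qquad \Phi_{\rm A}(V)=\operatorname{tr}V,\qquad \Phi_{\rm E}(V)=\|V\|.$$
The variance studied by Li et al. (2022) is $\Phi_{\rm A}$.

Design-based subsampling seeks rows that are nearly optimal for such a criterion (Wang et al., 2019). Wang et al. (2023) showed that averaging groups of rows can converge faster than sampling them. From the row-selection literature we borrow volume sampling (Deshpande et al., 2006) and greedy deletion (Avron and Boutsidis, 2013).

### 2.2 Bases Inscribed in Convex Bodies

Masks with at most one element per row correspond to designs with $p$ support points, that is, to weighted bases inside $\mathcal X$. Such bases also govern the Banach–Mazur distance from $\mathcal X$ to the cross-polytope. Our constructions use an idea from that subject: choose most of the basis from a given list, and complete it with orthonormal vectors (Bourgain and Szarek, 1988; Giannopoulos, 1995; Youssef, 2014). See also the recent work of Friedland, Naor and Youssef (2026) on this distance.

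Lower bounds for the distance use the random polytopes of Gluskin (1981), as developed by Szarek (1990), Tikhomirov (2019) and Friedland (2026a). The closest work is Friedland (2026b), which obtains the sharp exponent through a variational sparsification argument. Its lower bound proceeds through the sum of the lengths of a dual basis, and the square of this sum is the A-value of an optimally weighted $p$-point design. We therefore claim no novelty for the A-exponent among masks with one element per row.

Our converse goes beyond that case in two ways.

- It covers columns that share rows. Their errors can then cancel, and the covariance is no longer determined by an inscribed basis.
- It bounds individual eigenvalues. Even a sharp trace bound would limit the E-gain only to about $p^{2/3}$, whereas the true exponent is $1/3$.

To our knowledge, neither extension was known.

## 3 The Gain of Core-Elements

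### 3.1 Problem Setup

For $Z\in\mathbb R^{n\times p}$ with $Z^\top X$ invertible, the estimator $(Z^\top X)^{-1}Z^\top y$ is unbiased, with covariance
$$V(X,Z)=(Z^\top X)^{-1}Z^\top Z(X^\top Z)^{-1}=(X^\top P_ZX)^{-1}.$$
Core-elements is the case $Z=S\odot X$. Selections may depend on $X$ but not on $y$. As in the problem posed by Li et al. (2022), the budget limits the total number of selected elements.

Let $\mathcal X=-\mathcal X$ be a compact convex set with non-empty interior. For each criterion $\Phi$, define
$$\Phi^{\rm row}=\inf_\xi\Phi\{M(\xi)^{-1}\},\qquad \Phi^{\rm el}=\inf_{X,S}\ \operatorname{nnz}(S)\,\Phi\{V(X,S\odot X)\},$$
where $X$ ranges over matrices with any number of rows, all in $\mathcal X$. The *gain* is
$$\gamma_\Phi(\mathcal X)=p\,\Phi^{\rm row}/\Phi^{\rm el}.$$
The following lemma gives its statistical meaning.

**Lemma 1.** *Let the rows of $X$ be i.i.d. from a distribution with support $\mathcal X$. Almost surely,*
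$$\lim_{r\to\infty}\lim_{n\to\infty}\frac{\text{smallest value of }\Phi\text{ using }r\text{ rows}}{\text{smallest value of }\Phi\text{ using at most }rp\text{ elements}}=\gamma_\Phi(\mathcal X)\le p .$$
*Moreover, $\Phi^{\rm el}\le\Phi\{M(\xi)^{-1}\}$ for every nonsingular design $\xi$ with $p$ support points.*

The full gain $p$ is thus attained whenever an optimal design has $p$ support points, as on the Euclidean ball. In general, we need a $p$-point design that loses little efficiency.

### 3.2 Main Algorithm

Algorithm 1 converts any row subsample into such a design for the A-criterion.

> **Algorithm 1.** From rows to elements.
>
> **Input:** points $x_1,\ldots,x_m\in\mathcal X$ with $M=m^{-1}\sum_ix_ix_i^\top$ nonsingular.
>
> 1. Set $u_i=M^{-1/2}x_i$ and $k=\lfloor p^{2/3}\rfloor$.
> 2. Draw $p-k$ of the $u_i$, with probability proportional to the squared volume that they span.
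> 3. Add an orthonormal basis of their orthogonal complement. Call the resulting basis $t_1,\ldots,t_p$, and its dual basis $d_1,\ldots,d_p$.
> 4. **Return** the design with points $M^{1/2}t_j$ and weights proportional to $\|M^{-1/2}d_j\|$.

To obtain a mask, match each support point to a different column in which it is non-zero. Then keep that column's element in observations near the point, dividing the budget according to the weights.

### 3.3 Theoretical Properties

**Theorem 2.** *For every input of Algorithm 1, there are $p$-point designs $\xi_{\rm D},\xi_{\rm A},\xi_{\rm E}$ on $\mathcal X$ such that*
$$\det M(\xi_{\rm D})\ge e^{-p}\det M,\qquad \operatorname{tr}M(\xi_{\rm A})^{-1}\le4p^{1/3}\operatorname{tr}M^{-1},\qquad M(\xi_{\rm E})\succeq\frac{M}{4p^{2/3}} .$$
*Consequently, every symmetric convex body satisfies*
$$\gamma_{\rm D}(\mathcal X)\ge p/e,\qquad\gamma_{\rm A}(\mathcal X)\ge p^{2/3}/4,\qquad\gamma_{\rm E}(\mathcal X)\ge p^{1/3}/4 .$$

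Theorem 2 assumes neither sparsity nor a bound on the condition number. Its masks are unweighted and act in the original coordinates.

**Remark 3.** The rule of Li et al. (2022), which keeps the $r$ elements of largest magnitude in each column, has no such guarantee. Let $\Sigma$ be a nonsingular correlation matrix and $\mathcal X=\{x:x^\top\Sigma^{-1}x\le1\}$. As $n\to\infty$, the rows selected for column $j$ approach the $j$th column of $\Sigma$, up to sign. The covariance therefore tends to $\Sigma^{-2}/r$. Dividing $r$ rows equally among the columns of $\Sigma^{1/2}$ gives $p\Sigma^{-1}/r$. The ratio of the two traces is unbounded as $\lambda_p(\Sigma)\to0$.

## 4 Limits of Element Selection

Let $G$ be a $4p\times p$ matrix of independent standard normal variables, with rows $g_a^\top$, and let
$$\mathcal X_G=\operatorname{conv}\{\pm g_1,\ldots,\pm g_{4p}\}.$$
Our main theorem applies to every sparse matrix $Z$, whether or not its entries come from $X$.

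**Theorem 4.** *For all sufficiently large $p$, the following statements hold with probability at least $1-5/p$.*

*(a) The uniform design on $g_1,\ldots,g_{4p}$ has information matrix at least $I/16$.*

*(b) For every $n$, every $X\in\mathbb R^{n\times p}$ with rows in $\mathcal X_G$, and every $Z\in\mathbb R^{n\times p}$ with $Z^\top X$ invertible,*
$$\lambda_{k+1}\{V(X,Z)\}\ge\frac{c\,p^{2/3}}{\operatorname{nnz}(Z)\log^2p},\qquad k=\lfloor p^{2/3}\rfloor .$$

Part (a) gives $\Phi_{\rm A}^{\rm row}\le16p$ and $\Phi_{\rm E}^{\rm row}\le16$. Part (b) gives $\Phi_{\rm A}^{\rm el}\ge cp^{4/3}/\log^2p$ and $\Phi_{\rm E}^{\rm el}\ge cp^{2/3}/\log^2p$. Combining these bounds with Theorem 2, and using $\gamma_\Phi\le p$ for small $p$, answers our question.

**Corollary 5.** *With infima taken over symmetric convex bodies in $\mathbb R^p$,*
$$\frac pe\le\inf\gamma_{\rm D}\le p,\qquad\frac{p^{2/3}}4\le\inf\gamma_{\rm A}\le Cp^{2/3}\log^2p,\qquad\frac{p^{1/3}}4\le\inf\gamma_{\rm E}\le Cp^{1/3}\log^2p .$$
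*The same bounds hold if the selected elements may carry arbitrary real weights.*

The proof of Theorem 4 has two stages. A selection with $O(p^{4/3})$ elements has too few degrees of freedom to remove the small singular values of a square Gaussian system. A larger selection that removed them could be thinned, one row at a time, to a small selection that still does.

## 5 Discussion

On a symmetric convex support with a large pool, selecting elements always improves on selecting rows by a power of the dimension. The power that can be guaranteed depends on the criterion. For the mean squared error it is $2/3$, and neither weights nor shared rows can increase it.

Three issues remain. The A- and E-bounds are separated by a factor of order $\log^2p$. Lemma 1 gives no rate in $n$, and finding observations near prescribed points may require a pool that is exponentially large in $p$; Theorem 4, in contrast, holds for every $n$. Finally, we have compared optimal variances without charging either method for the cost of selection.

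---

# SUPPLEMENTARY MATERIAL

## 6 Technical details

### 6.1 Proof of Lemma 1

Almost surely, every non-empty relatively open subset of $\mathcal X$ contains infinitely many observations. Rows with no selected element do not affect $V$, and $V$ is continuous wherever $Z^\top X$ is invertible. For a fixed budget, each optimum therefore converges to the corresponding infimum over all matrices with rows in $\mathcal X$.

Stacking $m$ copies of a selection multiplies its size by $m$ and divides its covariance by $m$. Also, design weights can be approximated by rational weights. Hence $r$ times the row infimum tends to $\Phi^{\rm row}$, and $rp$ times the element infimum tends to $\Phi^{\rm el}$. A mask with $s$ ones uses at most $s$ responses, so the Gauss–Markov theorem gives $\Phi^{\rm el}\ge\Phi^{\rm row}>0$.

Now let $\xi$ have $p$ linearly independent support points. Their determinant is non-zero, so they can be ordered to make the $j$th coordinate of the $j$th point non-zero. By continuity, assume that the weights are $s_j/s$ with integers $s_j$. Take $s_j$ copies of the $j$th point and keep only their $j$th elements. Then $X$ and $S\odot X$ have the same column space, spanned by the $p$ group indicators. Thus $V=(X^\top X)^{-1}=M(\xi)^{-1}/s$. ∎

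### 6.2 Proof of Theorem 2

We have $m^{-1}\sum_iu_iu_i^\top=I$, so $\max_i|u_i^\top\theta|\ge1$ for every unit vector $\theta$. The symmetric convex body $M^{-1/2}\mathcal X$ therefore contains the unit ball. We construct designs on this body and map them back by $M^{1/2}$.

If $u$ is drawn uniformly from the $u_i$, then $E\|\Pi u\|^2=\operatorname{rank}\Pi$ for every orthogonal projection $\Pi$. By Gram–Schmidt, the squared volume of $q$ independent draws has mean $(p)_q=p(p-1)\cdots(p-q+1)$.

*D-criterion.* Some $p$ of the $u_i$ have squared determinant at least $p!$. With equal weights, their information matrix has determinant at least $p!/p^p\ge e^{-p}$.

*A-criterion.* Volume sampling of $q$ vectors has density $\operatorname{vol}^2/(p)_q$ with respect to independent draws. Let $\Pi$ project onto the orthogonal complement of the sample. For a unit vector $\theta$, the product $\operatorname{vol}^2\cdot\|\Pi\theta\|^2$ is the squared volume of the sample together with $\theta$. Under independent draws its mean is $(p-1)_q$. Hence, under volume sampling,
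$$E\,\Pi=\frac{p-q}{p}\,I.\tag{1}$$

Put $b=(\operatorname{tr}M^{-1}/p)^{1/2}$ and $q=p-k$. The $k$ vectors added in Step 3 are their own duals. By Cauchy–Schwarz and (1), their expected contribution to $\sum_j\|M^{-1/2}d_j\|$ is at most
$$\{k\,E\operatorname{tr}(M^{-1}\Pi)\}^{1/2}=kb.$$

For a sampled vector $t_j$, we have $d_j=\Pi_jt_j/\|\Pi_jt_j\|^2$, where $\Pi_j$ projects onto the complement of the other $q-1$ sampled vectors. The factor $\|\Pi_jt_j\|^2$ cancels against the sampling density, and $(p)_q=(k+1)(p)_{q-1}$. Thus
$$E\|M^{-1/2}d_j\|=\frac{E\|M^{-1/2}\Pi'u\|}{k+1}\le\frac{\{E\operatorname{tr}(M^{-1}\Pi')\}^{1/2}}{k+1}=\frac b{\sqrt{k+1}} .$$
Here $\Pi'$ comes from volume sampling of $q-1$ vectors, and $u$ is an independent uniform draw. Summing gives
$$E\sum_j\|M^{-1/2}d_j\|\le\Big(\frac p{\sqrt{k+1}}+k\Big)b\le2p^{2/3}b .$$
With the weights in Step 4, the A-value of the output is the square of this sum. Some output therefore has A-value at most $4p^{1/3}\operatorname{tr}M^{-1}$.

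*E-criterion.* Now take $k=\lceil2p^{2/3}\rceil$. If $k\ge p$, an equally weighted orthonormal basis suffices.

Otherwise, apply restricted invertibility (Spielman and Srivastava, 2012, Theorem 2). It states that if $m^{-1}\sum_iu_iu_i^\top=I$, then some $p-k$ of the $u_i$ are linearly independent and the sum of their outer products is, on their span, at least
$$(\sqrt p-\sqrt{p-k})^2\ge k^2/(4p).$$
Give each of these vectors mass $4p/k^2$. Give mass one to each vector of an orthonormal basis of the complement. The information is then at least $I$, and the total mass is at most $4p^2/k^2+k\le4p^{2/3}$.

The bounds on the gains follow from Lemma 1, applied with inputs that approach the optimal row designs. ∎

### 6.3 Proof of Theorem 4

Part (a) follows from the bound
$$\operatorname{pr}\{\sigma_{\min}(G)\le\sqrt{4p}-\sqrt p-t\}\le e^{-t^2/2}$$
(Davidson and Szarek, 2001, Theorem II.13), with $t=\sqrt p/2$.

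For part (b), set
$$N=4p,\qquad\ell=\log p,\qquad k=\lfloor p^{2/3}\rfloor,\qquad\epsilon=\kappa\ell^2p^{-2/3},$$
where $\kappa$ is a large absolute constant chosen in Step 4. Throughout, $p$ is sufficiently large; in particular, $\epsilon\le1/2$.

#### Step 1: Gaussian determinants

For an $N\times N$ matrix $B\succeq0$ and $t>0$, let $Q(B,t)=\det(G^\top BG+tI)$. By rotation invariance and Cauchy–Binet,
$$\bar Q(B,t):=EQ(B,t)=\sum_{j=0}^pe_{p-j}(B)\frac{p!}{j!}t^j,$$
where $e_i(B)$ is the $i$th elementary symmetric polynomial of the eigenvalues.

**Lemma 6.**

*(a) If $B'\succeq0$, then $\bar Q(B,t)\le\bar Q(B+B',t)\le\bar Q(B,t+\operatorname{tr}B')$.*

*(b) Suppose that $\operatorname{rank}B\le p$ and $\operatorname{tr}B\le s$. Then $\mu(t)=t\,\partial_t\log\bar Q(B,t)$ is nondecreasing, $\mu(s)\ge p/2$, and*
$$\mu(t)\le(t/t_0)^{1/2}\{\mu(t_0)+1\}\qquad(t\ge t_0>0).$$

*(c) If $\|B\|\le p^3t$ and $q$ is a positive integer, then*
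$$\operatorname{pr}\{|\log Q(B,t)-\log\bar Q(B,t)|>37q\ell\}\le2p^{-q^2}.$$

*Proof.* (a) It suffices to treat $B'=vv^\top$. In an eigenbasis of $B$, the rank-one determinant formula gives
$$0\le e_i(B+vv^\top)-e_i(B)\le\|v\|^2e_{i-1}(B).$$
The increase of $\bar Q$ is thus between zero and $\|v\|^2\partial_t\bar Q$. Convexity in $t$ gives the claim.

(b) By continuity, assume that the rank is $p$. Put $\alpha_j=j!\,e_{p-j}(B)$ and $\alpha_{p+1}=0$. By Newton's inequalities, $e_{p-j}(B)/\binom pj$ is log-concave in $j$. So is $p!/(p-j)!$, and hence $\alpha_{j+1}/\alpha_j$ is nonincreasing.

Let $J$ take the value $j$ with probability proportional to $\alpha_jt^j/(j!)^2$. Then $\mu(t)=EJ$, and shifting the summation index gives
$$\frac{EJ^2}t=E\frac{\alpha_{J+1}}{\alpha_J},\qquad\frac{EJ}t=E\frac{\alpha_{J+1}}{(J+1)\alpha_J}.$$
The law of $J$ increases stochastically with $t$. Thus $\mu$ is nondecreasing, while both displayed quantities are nonincreasing. The second of these facts gives $\operatorname{var}J=t\mu'\le\mu$. The first then gives
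$$\mu(t)^2\le(t/t_0)\{\mu(t_0)^2+\mu(t_0)\}.$$
Finally, $(p-j)e_{p-j}\le e_1e_{p-j-1}$ implies $p-\mu(t)\le\mu(t)\operatorname{tr}B/t$. Take $t=s$.

(c) By scaling and rotation, take $t=1$ and $B=\operatorname{diag}(b_a)$. With $b_{\mathcal I}=\prod_{a\in\mathcal I}b_a$,
$$Q=\sum_{|\mathcal I|=|\mathcal J|}b_{\mathcal I}\det(G_{\mathcal I\mathcal J})^2 .$$
A squared minor of order $j$ is distributed as a product of independent variables $\chi_1^2,\ldots,\chi_j^2$. Thus $Q/\bar Q$ is a convex combination of variables distributed as $\prod_{l\le j}(\chi_l^2/l)$. We have
$$E(\chi_l^2/l)^q=\prod_{i=0}^{q-1}(1+2i/l)\le e^{q^2/l},\qquad\sum_{l\le p}1/l\le2\ell .$$
Convexity gives $E(Q/\bar Q)^q\le p^{2q^2}$. By Markov's inequality, $\operatorname{pr}(Q>p^{3q}\bar Q)\le p^{-q^2}$.

For the lower tail, obtain $\mathcal J'$ by removing the last $\min(j,4q)$ members of $\mathcal J$. Define
$$Y_{\mathcal I\mathcal J}=\det(G_{\mathcal I\mathcal J'}^\top G_{\mathcal I\mathcal J'}),\qquad Q'=\sum_{|\mathcal I|=|\mathcal J|}b_{\mathcal I}Y_{\mathcal I\mathcal J}.$$
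The variable $Y_{\mathcal I\mathcal J}$ is distributed as $\prod_{4q<l\le j}\chi_l^2$. For $l>4q$,
$$E(\chi_l^2/l)^{-q}=\prod_{i=1}^q(1-2i/l)^{-1}\le e^{4q^2/l}.$$
Since $\prod_{4q<l\le j}l\ge j!\,p^{-4q}$, we get $E(Y_{\mathcal I\mathcal J}/j!)^{-q}\le p^{12q^2}$. Convexity and Markov's inequality give $\operatorname{pr}(Q'<p^{-13q}\bar Q)\le p^{-q^2}$.

Now expand each $Y_{\mathcal I\mathcal J}$ by Cauchy–Binet. A given squared minor arises from at most $\{(N+1)(p+1)\}^{4q}$ pairs $(\mathcal I,\mathcal J)$. Each time, its coefficient is at most $p^{12q}$ times its coefficient in $Q$. Hence $Q'\le p^{24q}Q$, which proves (c). ∎

#### Step 2: A uniform bound over selections

An *array* is a finite list of items. Item $i$ has an index $a(i)\in\{1,\ldots,N\}$, a set $\Omega_i\subset\{1,\ldots,p\}$, and an integer cost $c_i$ satisfying
$$\max(1,|\Omega_i|)\le c_i\le1/\epsilon .$$
The size of the array is $s=\sum_ic_i$. Call a matrix $Z$ with $p$ columns *admissible* if its $i$th row is supported in $\Omega_i$ for every $i$. Let $\mathcal P$ be the closure of $\{P_Z:Z\text{ admissible}\}$. It is a compact set of projections of rank at most $p$.

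Let $\Lambda$ be the matrix whose $i$th row is the $a(i)$th coordinate vector of $\mathbb R^N$, so that the predictor matrix is $\Lambda G$. For $P\in\mathcal P$, define
$$A=\Lambda^\top P\Lambda,\qquad\Gamma=\epsilon\Lambda^\top\operatorname{diag}(c_i)\Lambda,\qquad\rho=\operatorname{tr}\Gamma=\epsilon s .$$
Then $\operatorname{rank}A\le p$ and $\operatorname{tr}A\le s$. For $U\in\mathbb R^{p\times(p-k)}$ with orthonormal columns, put
$$R=\big[U^\top\{G^\top(A+\Gamma)G+I\}U\big]^{-1},\qquad\bar x_i=U^\top g_{a(i)},\qquad v_i=\bar x_i^\top R\bar x_i .$$
Here $G^\top AG$ is the information of the selection. The term $\Gamma$ grants item $i$ an extra fraction $\epsilon c_i$ of a full observation, and $U$ discards $k$ directions.

**Lemma 7.** *With probability at least $1-4/p-p^{-2}$, the following holds for every array of size $s\ge k^2$, every $P\in\mathcal P$ and every $U$. If $\epsilon s\|R\|\le10^{-3}$, then, with $\delta=230\sqrt s\,\ell$,*
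$$\epsilon s\operatorname{tr}R\le2\delta,\qquad\epsilon\sum_ic_iv_i\le8\delta,\qquad p\sqrt\epsilon\le32\delta .\tag{2}$$

*Proof.* Each left-hand side in (2) is at most $p$, so we may assume $s\le p^2$. Note that $\rho\ge1$. By Markov's inequality, $\|G\|_F^2\le p^3$ with probability at least $1-4/p$, and we work on this event.

For $j\in\{1,2\}$ and $m\in\{0,\ldots,1000\}$, define
$$F(j,m)=\log\det\big[U^\top\{G^\top(A+j\Gamma)G+(1+m\rho)I\}U\big].$$
We first show that, uniformly over all choices,
$$|F(j,m)-\log\bar Q(A+j\Gamma,1+m\rho)|\le\delta .\tag{3}$$

There are at most $\{2N(p+1)\}^s\le p^{3s}$ arrays of size $s$. Fix one of them, and fix which columns of $Z$ form a basis of its column space; there are at most $2^s$ choices. The entries of $P_Z$ are then ratios $f_{ii'}/f_0$ of polynomials of degree at most $2p$ in at most $s$ variables, where $f_0>0$ is the Gram determinant. Consider the at most $3p^{14}$ polynomials
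$$f_{ii'}-lp^{-10}f_0,\qquad l\in\mathbb Z,\quad|l|\le p^{10}.$$
Their signs determine every entry of $P_Z$ to within $p^{-10}$.

Warren's bound states that $L$ real polynomials of degree at most $D$ in $s$ variables, with $L\ge s\ge2$, have at most $(50DL/s)^s$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Choosing one projection for each pattern gives at most $p^{16s}$ representatives for the array. They do not depend on $G$, and they approximate every member of $\mathcal P$ entrywise to within $p^{-10}$.

Apply Lemma 6(c), with $q=\lceil5\sqrt s\rceil$, to every representative and every $(j,m)$. The total failure probability is at most
$$\sum_{s\ge1}4004\,p^{19s-25s}\le p^{-2},$$
and otherwise all deviations are at most $222\sqrt s\,\ell$.

Passing from $P$ to its representative changes $A$ by at most $s^2p^{-10}\le p^{-6}$ in norm. This changes $\log Q$ by at most one, and by Lemma 6(a) it changes $\log\bar Q$ by at most one. Finally, the matrix in braces in $F(j,m)$ has eigenvalues in $[1,p^6]$. By interlacing, compression by $U$ changes its log-determinant by at most $6k\ell\le6\sqrt s\,\ell$. This proves (3).

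Write $\varphi(t)=\log\bar Q(A,t)$, $\mu(t)=t\varphi'(t)$ and $f=\rho\operatorname{tr}R$. By (3), Lemma 6(a) and $\rho\ge1$,
$$\varphi(1+m\rho)-\delta\le F(1,m)\le\varphi\{(m+2)\rho\}+\delta .$$
Also, $F(1,m)-F(1,0)=\log\det(I+m\rho R)$. Taking $m=3$ gives
$$3f\ge\varphi(3\rho)-\varphi(2\rho)-2\delta\ge\mu(2\rho)\log(3/2)-2\delta,$$
so that
$$\mu(2\rho)+1\le8f+6\delta.\tag{4}$$

Since $1000\rho\|R\|\le1$, we have $F(1,1000)-F(1,2)\ge499f$. On the other hand, Lemma 6(b) and (4) give
$$F(1,1000)-F(1,2)\le\int_{2\rho}^{1002\rho}\frac{\mu(t)}t\,dt+2\delta\le45(8f+6\delta)+2\delta .$$
Thus $139f\le272\delta$, which proves the first inequality in (2). Now (4) gives $\mu(2\rho)+1\le22\delta$. Hence
$$p/2\le\mu(s)\le22\delta/\sqrt{2\epsilon},$$
which proves the third.

For the second inequality, (3) and Lemma 6(a) give $F(2,0)\le F(1,1)+2\delta$. The matrix $R^{1/2}U^\top G^\top\Gamma GUR^{1/2}$ has eigenvalues in $[0,1]$ and trace $\epsilon\sum_ic_iv_i$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
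$$\frac\epsilon2\sum_ic_iv_i\le F(2,0)-F(1,0)\le f+2\delta\le4\delta .\qquad∎$$

#### Step 3: Deleting one item

Fix $U$ and work on the event of Lemma 7. For an array of size $s$, define
$$\lambda=3000\epsilon\ell,\qquad\Psi=\min_{P\in\mathcal P}\log\operatorname{tr}\exp(\lambda sR),\qquad\omega=\Big(\frac{\ell^2}{\epsilon\sqrt s}\Big)^{1/2}.$$
If $\Psi\le3\ell$, then a minimizer satisfies $\lambda s\|R\|\le3\ell$. This is the hypothesis $\epsilon s\|R\|\le10^{-3}$ of Lemma 7.

**Lemma 8.** *There are absolute constants $\omega_0,C_1>0$, not depending on $\kappa$, with the following property. If $s\ge k^2$, $\Psi\le3\ell$ and $\omega\le\omega_0$, then deleting a suitable item $i$ increases $\Psi$ by at most $C_1\ell\omega c_i/s$.*

*Proof.* Take $\omega_0\le1/6$, and let $P$ be a minimizer. Let $\bar X$ have rows $\bar x_i^\top$, and let $w_i^\top$ be the rows of $W=P\bar XR$. Define
$$W_i=\begin{pmatrix}w_i^\top\\ \sqrt{\epsilon c_i}\,\bar x_i^\top R\end{pmatrix},\qquad z_i=\begin{pmatrix}1\\ \sqrt{\epsilon c_i}\end{pmatrix},\qquad u_i=W_i^\top z_i,\qquad\Sigma_i=W_i^\top W_i .$$
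Then $\|z_i\|^2\le2$, and the definition of $R$ gives
$$T:=R+\sum_i\bar x_iu_i^\top=I,\qquad\Sigma:=R^2+\sum_i\Sigma_i=R .\tag{5}$$

*A comparison inequality.* Suppose that we multiply one block $W_i$ by a scalar, or delete item $i$, and recompute the sums in (5) as $T'$ and $\Sigma'$. The matrix $W$ is a limit of products $ZD$ with $Z$ admissible, and both operations preserve this property. Passing to a subsequence along which the $P_Z$ converge, the modified $W$ has its columns in the range of some projection $P'$ that is allowed for the resulting array.

Let $R'$ correspond to $P'$. Form $\mathcal D$ by stacking $P'\bar X$, the rows $\sqrt{\epsilon c_j}\,\bar x_j^\top$ and $I$, over the items that remain. Form $\mathcal W$ by stacking the matching rows of the modified blocks and $R$. Then
$$\mathcal D^\top\mathcal D=R'^{-1},\qquad\mathcal D^\top\mathcal W=T',\qquad\mathcal W^\top\mathcal W=\Sigma'.$$
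Since $\mathcal W^\top P_{\mathcal D}\mathcal W\preceq\mathcal W^\top\mathcal W$, we obtain, whenever $T'$ is invertible,
$$R'\preceq T'^{-\top}\Sigma'T'^{-1}.\tag{6}$$

*Stationarity.* Put
$$H=\frac{\exp(\lambda sR)}{\operatorname{tr}\exp(\lambda sR)},\qquad\tau_i=\operatorname{tr}(H\Sigma_i),\qquad\tau=\operatorname{tr}(HR).$$
Then $\sum_i\tau_i\le\tau$ and $\lambda s\tau\le3\ell$. Multiplying $W_i$ by $1+t$ makes the right-hand side of (6) equal to
$$R+t(2\Sigma_i-u_i\bar x_i^\top R-R\bar x_iu_i^\top)+O(t^2).$$
The trace exponential is monotone and $P$ is a minimizer, so its derivative along this curve vanishes at $t=0$. Therefore
$$u_i^\top HR\bar x_i=\tau_i .\tag{7}$$

*The effect of deletion.* Define
$$\theta_i=\sqrt{2v_i},\qquad\eta_i=\frac{\lambda s\operatorname{tr}\Sigma_i}{\epsilon c_i},\qquad\zeta_i=6\theta_i+72\eta_i,$$
and consider an item with $\zeta_i<1$. By (5), $\|W_i\bar x_i\|^2\le v_i$, so $h=u_i^\top\bar x_i$ satisfies $|h|\le\theta_i<1/6$.

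Deletion gives $T'=I-\bar x_iu_i^\top$ and $\Sigma'=R-\Sigma_i$. By the Sherman–Morrison formula, (6) becomes $R'\preceq R+\Delta$, where
$$\Delta=-\Sigma_i+\frac{u_ib^\top+bu_i^\top}{1-h}+\frac{\bar x_i^\top b}{(1-h)^2}u_iu_i^\top,\qquad b=(R-\Sigma_i)\bar x_i .$$
We have $0\le\bar x_i^\top b\le\theta_i^2/2$. Since $\|W_iHW_i^\top\|\le\tau_i$, we also have $u_i^\top Hu_i\le2\tau_i$ and, by (7), $|u_i^\top Hb-\tau_i|\le\theta_i\tau_i$. Consequently,
$$\operatorname{tr}(H\Delta)\le\tau_i\Big\{-1+2\,\frac{1+\theta_i}{1-\theta_i}+\frac{\theta_i^2}{(1-\theta_i)^2}\Big\}\le(1+6\theta_i)\tau_i .\tag{8}$$

Moreover, $b=W_i^\top\{(0,(\epsilon c_i)^{-1/2})^\top-W_i\bar x_i\}$. Thus $\Delta=W_i^\top\Theta W_i$ for a symmetric $2\times2$ matrix with $\|\Theta\|\le6(\epsilon c_i)^{-1/2}$. Using $\epsilon c_i\le1$, we get
$$\lambda s\Delta^2\preceq36\eta_i\Sigma_i,\qquad\lambda s\|\Delta\|\le6\eta_i,\qquad\lambda c_i\|R\|\le\frac{3\ell}{\epsilon s}\le3\omega .\tag{9}$$

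Write $\lambda(s-c_i)(R+\Delta)=\lambda sR+Y$, where $Y=\lambda(s-c_i)\Delta-\lambda c_iR$. By (9), $\|Y\|\le1$, so $e^Y\preceq I+Y+Y^2$. Also,
$$Y^2\preceq2\lambda^2(s^2\Delta^2+c_i^2R^2).$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{B+Y}\le\operatorname{tr}(e^Be^Y)$ for symmetric $B$ and $Y$. Together with (8) and (9), it bounds the new potential $\Psi'$ by
$$\Psi'-\Psi\le\operatorname{tr}\{H(Y+Y^2)\}\le\lambda\{s\tau_i(1+\zeta_i)-c_i\tau(1-6\omega)\}.\tag{10}$$

*Choice of the item.* By Cauchy–Schwarz, (5) and (2),
$$\frac1s\sum_ic_i\theta_i\le\Big(\frac{16\delta}{\epsilon s}\Big)^{1/2}\le C\omega,\qquad\frac1s\sum_ic_i\eta_i\le3000\ell\operatorname{tr}R\le C\omega^2 .$$
Hence $\sum_ic_i(1-\zeta_i)\ge s(1-C_0\omega)$. Take $\omega_0\le1/(2C_0)$. Since $\sum_i\tau_i\le\tau$, some item with $\zeta_i<1$ satisfies
$$\frac{\tau_i}{c_i(1-\zeta_i)}\le\frac{\tau}{s(1-C_0\omega)} .$$
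For this item, $s\tau_i(1+\zeta_i)\le c_i\tau(1+2C_0\omega)$. Then (10) and $\lambda s\tau\le3\ell$ give
$$\Psi'-\Psi\le3(2C_0+6)\,\ell\omega c_i/s .\qquad∎$$

#### Step 4: Conclusion

Suppose, on the event of Lemma 7, that some pair $(X,Z)$ satisfies
$$\operatorname{nnz}(Z)\,\lambda_{k+1}\{V(X,Z)\}<\frac1{3000\epsilon}.\tag{11}$$

We first reduce to rows of $G$. Inequality (11) survives a small perturbation of $X$. We may thus assume that every row is an average of $m$ points among the $\pm g_a$, for a common and arbitrarily large $m$. Replace each row by these $m$ points, repeating its row of $Z$. This multiplies $Z^\top X$, $Z^\top Z$ and $\operatorname{nnz}(Z)$ by $m$, so (11) is preserved.

Changing the sign of a row in both matrices has no effect, and neither does removing a row on which $Z$ vanishes. We may therefore assume that every row of $X$ is some $g_a$, that no row of $Z$ vanishes, and that
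$$s=\operatorname{nnz}(Z)\ge s_1:=4p^{4/3}.$$

Next we build an array of size $s$. A row of $Z$ with $d\le1/\epsilon$ non-zero elements becomes one item of cost $d$, with the same support. A row with $d>1/\epsilon$ becomes $d$ items of cost one and empty support. If its predictor is $x$, these items contribute $\epsilon d\,xx^\top\succeq xx^\top$ to $G^\top\Gamma G$.

The column space of $Z$ lies in the orthogonal sum of two spaces: its restriction to the rows of the first kind, and the coordinate space of the rows of the second kind. Taking $P$ to project onto the first space gives
$$G^\top(A+\Gamma)G\succeq X^\top P_ZX=V^{-1}.$$
Let $U$ consist of eigenvectors for the $p-k$ smallest eigenvalues of $V$. Then (11) gives $\lambda s\|R\|\le\ell$, and hence $\Psi\le2\ell$.

Apply Lemma 8 repeatedly while the current size $s$ is at least $s_1$. At size $s$,
$$\omega=(2\kappa)^{-1/2}(s_1/s)^{1/4},$$
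which is at most $\omega_0$ when $\kappa$ is large. Each deletion removes cost at most $1/\epsilon\le s_1/2$. The accumulated increase of $\Psi$ is therefore at most
$$C_1\ell(2\kappa)^{-1/2}\int_{s_1/2}^\infty s_1^{1/4}t^{-5/4}\,dt\le5C_1(2\kappa)^{-1/2}\ell\le\ell,$$
again for large $\kappa$. By induction, $\Psi\le3\ell$ throughout. The process ends with an array whose size lies in $[s_1/2,s_1)$, and $s_1/2\ge k^2$.

For this array, the last inequality in (2) gives
$$\sqrt\kappa\,\ell p^{2/3}=p\sqrt\epsilon\le32\cdot230\sqrt{s_1}\,\ell=14720\,\ell p^{2/3}.$$
This is false when $\kappa>14720^2$. Thus (11) is impossible, and part (b) holds with $c=1/(3000\kappa)$. The total failure probability is at most $4/p+p^{-2}+e^{-p/8}\le5/p$. ∎
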